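# Asymptotic Distribution of the Nearly-Isotonic Fused Lasso on Growing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the limiting distribution of the nearly-isotonic graph fused lasso when the graph grows, the signal changes with the sample size, and the penalties depend on the data. At a prescribed vertex, the limit theorem holds for all locally convergent inputs if and only if the limiting graph has no subgraph with a positive Cheeger constant. At a uniformly chosen vertex this condition is unnecessary. On grids of dimension at least three, for a constant background signal, Gaussian errors and a large enough fusion penalty, the limit has an atom at zero. On this atom the estimator converges $\sqrt s$ times faster than the unrestricted one, where $s$ is the number of vertices, and we find its Gaussian limit at that rate. This also answers a question of Ding, Yang and Zhuang on the random field Ising model.

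**Keywords:** fused lasso, nearly-isotonic regression, local convergence of graphs, limit distribution.

## 1 Introduction

Images, multivariate histograms and network measurements are vectors indexed by the vertices of a graph. They are often denoised by penalising differences along edges, and the graph typically grows with the amount of data. We study the distribution of the denoised vector in this situation.

We first fix notation. All graphs $G=(V,E)$ are directed, have no loops or multiple edges, and have degrees at most $\Delta$. Degrees, connectivity and the balls $B_k(o)$ ignore orientation. The incidence matrix is given by $(D\beta)_{(i,j)}=\beta_i-\beta_j$. The set of edges with exactly one endpoint in $A$ is $\partial A$. For $A\subset S$, the set of edges between $A$ and $S\setminus A$ is $\partial_SA$. Put
$$h(G)=\sup_{\emptyset\ne S\subset V}\ \inf\Big\{\frac{|\partial_SA|}{|A|}: A\subset S,\ 0<|A|<\infty\Big\}.$$
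If $h(G)>0$, then for some $S$ and $o$ the numbers $|S\cap B_k(o)|$ grow exponentially. Hence $h(G)=0$ for finite graphs, for $\mathbb Z^d$, and for all graphs of subexponential growth.

For a vector $y$ on a finite graph and $\lambda^F,\lambda^{NI}\ge0$, consider
$$\arg\min_\beta\ \tfrac12\|y-\beta\|_2^2+\lambda^F\sum_{e\in E}|(D\beta)_e|+\lambda^{NI}\sum_{e\in E}\big((D\beta)_e\big)_+ .\tag{1}$$
The case $\lambda^{NI}=0$ is the fused lasso (Rudin et al., 1992; Tibshirani et al., 2005), and the case $\lambda^F=0$ is nearly-isotonic regression (Tibshirani et al., 2011). The combination was studied by Pastukhov (2024).

Pastukhov (2025) obtained the limiting distribution of (1) for a fixed graph, a fixed signal and deterministic penalties, in the manner of Knight and Fu (2000). He listed growing signals, data-driven penalties and $\ell_p$ losses as open directions. Hejný et al. (2024) treat more general penalties, also in fixed dimension.

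For growing graphs, the limit laws we know of concern the chain with diverging penalties (Mammen and van de Geer, 1997; Ghoshal et al., 2026). Beyond the chain there are exact min-max formulas (Chatterjee and Ghoshal, 2026) and elementwise error bounds on planar grids (Zhang, 2026).

Two other lines of work are close to ours. For the related problem of load balancing, Hajek (1996) proved uniqueness on infinite lattices, and Anantharam and Salez (2016) proved convergence at a typical vertex. Also, level sets of the fused lasso minimise Ising energies (Chambolle, 2005). In our terms, Ding et al. (2024) showed that on a torus of dimension $d\ge3$ with $s$ vertices, pure Gaussian noise and a large penalty produce a giant fused region. They bounded its value by a multiple of $s^{-1/2}\log s$, and left open whether $\sqrt s$ times this value converges in distribution.

Theorems 2 and 3 extend the theorem of Pastukhov (2025) to growing graphs, moving signals and random penalties, and determine exactly when the extension holds at a prescribed vertex. Theorem 5 shows that his conclusion that the convergence rate is unchanged can fail on growing grids, and gives the limit law at the faster rate.

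## 2 Statement of the problem

Let $G_n=(V_n,E_n)$ be a finite graph with $s=s_n$ vertices. Let $\mathring\beta_n$ be a signal on it and $\hat\beta_n$ a base estimator. Denote by $\hat\beta_n^*$ the solution of (1) with $y=\hat\beta_n$ and possibly random penalties $\lambda_n^F,\lambda_n^{NI}$. It automatically preserves the sum and stays within the range of $\hat\beta_n$ (Pastukhov, 2025, Theorem 1), so it is also the constrained estimator of that paper.

For any rate $r_n>0$, define
$$z_n=r_n(\hat\beta_n-\mathring\beta_n),\qquad w_n=r_n(\hat\beta^*_n-\mathring\beta_n),\qquad \gamma_n=r_nD\mathring\beta_n,$$
$$\mu_n=r_n(\lambda_n^F+\lambda_n^{NI}/2),\qquad \nu_n=r_n\lambda_n^{NI}/2 .$$
We call $\xi_n=(z_n,\gamma_n,\mu_n,\nu_n)$ the *input*. Since $x_+=(|x|+x)/2$, the optimality conditions for (1), with the index $n$ dropped, say that for some $u\in[-1,1]^E$,
$$w+D^T(\nu\mathbf 1+\mu u)=z,\tag{2}$$
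$$u_e=\operatorname{sign}\big(\gamma_e+(Dw)_e\big)\quad\text{whenever }\gamma_e+(Dw)_e\ne0.\tag{3}$$
This system makes sense on infinite graphs, for any $z\in\mathbb R^V$, $\gamma\in[-\infty,\infty]^E$ and $0\le\nu\le\mu<\infty$. We often sum (2) over a finite set $A$, using
$$\sum_{v\in A}(D^Tu)_v=\sum_{e\in\partial A}\pm u_e,\tag{4}$$
where the sign is positive for edges directed out of $A$.

For a connected graph $G$, write $(G_n,o_n)\to(G,o)$ if the balls $B_{k_n}(o_n)$ and $B_{k_n}(o)$ are isomorphic rooted directed graphs for some $k_n\to\infty$. We identify these balls. A vector on $G_n$ is then viewed on $G$ by restricting it to the ball and extending it by zero. Convergence in distribution refers to finite-dimensional distributions.

Two examples show what the inputs look like. In both, $G_n$ is the grid $\{1,\dots,N\}^d$ with edges $(v,v+e_j)$, $N\to\infty$, and $o_n/N\to x\in(0,1)^d$. Thus $G=\mathbb Z^d$. Let $f$ be continuously differentiable on $[0,1]^d$.

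In the first example, $\mathring\beta_{n,v}=f(v/N)$, and $\hat\beta_{n,v}$ averages $n$ observations with i.i.d. centred errors of variance $\sigma^2$. With $r_n=\sqrt n/\sigma$, the vector $z_n$ converges to i.i.d. standard normal variables. If $r_n/N\to a<\infty$, then $\gamma_{n,e}\to-a\,\partial_jf(x)$ for edges in direction $j$.

In the second example, $f$ is a positive density, $\mathring\beta_n$ is the probability vector proportional to $f(v/N)$, and $\hat\beta_n$ is the empirical distribution of $n$ draws. If $n/s\to\infty$ and $r_n=\sqrt{ns}$, then $z_n$ converges to i.i.d. $\mathcal N(0,f(x))$ variables. The limit of $\gamma_n$ is as before, provided $\sqrt{n/s}/N\to a<\infty$.

## 3 Asymptotic distribution of the estimator

We first prove a deterministic comparison result. Its proof sums the optimality conditions over level sets, a device also used by Chatterjee and Ghoshal (2026). Part (c) is analogous to the uniqueness theorem of Hajek (1996).

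A pair $(w,u)$ with $|u_e|\le1$ is a *solution on $B\subset V$* if (2) holds at the vertices of $B$ and (3) holds on the edges with both endpoints in $B$.

**Theorem 1.** *Let $(w,u)$ and $(w',u')$ be solutions on $B$ with inputs $(z,\gamma,\mu,\nu)$ and $(z',\gamma,\mu,\nu)$. Put $\delta=w-w'$.*

*(a) If $B$ is finite, then $\sum_B|\delta_v|\le\sum_B|z_v-z'_v|+2\mu|\partial B|$.*

*(b) If $B=B_k(o)$ with $k\ge1$, then $|\delta_o|\le\max_B|z_v-z'_v|+2\mu\Delta(|B|^{1/k}-1)$.*

*(c) If $B=V$ and $h(G)=0$, then $\sup\delta\le\sup(z-z')$. On such a graph, (2)–(3) determine exactly one $w=\mathcal W(\xi)$ for each input $\xi$, and $\mathcal W$ is continuous in the product topologies.*

**Proof of Theorem 1.** Fix $t$ and let $S=\{v\in B:\delta_v\ge t\}$. On an edge directed from $S$ to $B\setminus S$ we have $(Dw)_e>(Dw')_e$, so $u_e\ge u'_e$ by (3). On an edge in the opposite direction, $u_e\le u'_e$. By (4), every finite $A\subset S$ satisfies
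$$\sum_A\delta_v\le\sum_A(z_v-z'_v)+2\mu\big(|\partial_SA|+|\partial A\cap\partial B|\big).\tag{5}$$

For (a), take $A=S=\{v\in B:\delta_v>0\}$, repeat with the two solutions exchanged, and add.

For (b), suppose that $t=\delta_o$ exceeds $\varepsilon=\max_B|z-z'|$. Put $A_j=S\cap B_j(o)$. For $j<k$, (5) gives
$$(t-\varepsilon)|A_j|\le2\mu\Delta(|A_{j+1}|-|A_j|).$$
Hence $\mu>0$ and $|B|\ge(1+(t-\varepsilon)/(2\mu\Delta))^k$. The bound for $-\delta_o$ is symmetric.

For (c), suppose that $t=\delta_v>\varepsilon=\sup(z-z')$ for some $v$. Then $(t-\varepsilon)|A|\le2\mu|\partial_SA|$ for all finite $A\subset S$, contradicting $h(G)=0$. This proves the inequality, and uniqueness follows.

For existence, truncate $\gamma$ at $\pm k$ and minimise
$$\tfrac12\|z-w\|_2^2+\sum_e\big(\mu|\gamma_e+(Dw)_e|+\nu(Dw)_e\big)$$
on the graph induced by $B_k(o)$, treating the components of $G$ separately. Along a subsequence of $k$, the vectors $u$ converge coordinatewise, and by (2) so do the vectors $w$. Condition (3) is closed, also when $\gamma_e=\pm\infty$, so the limit is a solution. The same compactness argument and uniqueness give continuity. $\square$

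The next theorem requires no independence, moment or separation assumptions, and no relation between $s$ and $n$. The penalties may depend on the data, and their limits may be random.

**Theorem 2.** *Let $(G,o)$ be a connected rooted graph.*

*(a) Suppose that $h(G)=0$. If $(G_n,o_n)\to(G,o)$ and $\xi_n\xrightarrow{d}\xi=(\psi,\gamma,\mu,\nu)$, then*
$$r_n(\hat\beta_n^*-\mathring\beta_n)\xrightarrow{d}\mathcal W(\xi).$$

*(b) Suppose that $h(G)>0$. Then there are $(G_n,o_n)\to(G,o)$ and inputs converging in distribution, with i.i.d. centred errors and constant $\mu_n,\nu_n$, such that some coordinate of $w_n$ has no limiting distribution.*

**Proof of Theorem 2.** (a) Choose $u_n$ measurably in (2)–(3), for instance with minimal norm. Since $[-1,1]^E$ is compact, the sequence $(\xi_n,u_n)$ is tight. By (2), so is $(\xi_n,u_n,w_n)$. Each individual condition in (2)–(3) on $G$ is closed and holds for all large $n$. By the portmanteau theorem, every subsequential limit $(\xi,u,w)$ satisfies all these conditions almost surely. Theorem 1(c) gives $w=\mathcal W(\xi)$.

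(b) Choose a nonempty $S$ and $h>0$ with $|\partial_SA|\ge h|A|$ for all finite $A\subset S$. Let $G_n$ be induced by $B_{n+1}(o)$. Take $r_n=1$, $\nu_n=0$, $\mu_n=\mu=2/h$, and errors uniform on $[-1,1]$. Let $k_v$ be the number of neighbours of $v$ outside $S$, and set
$$\mathring\beta_{n,v}=\begin{cases}-\mu k_v,&v\in S\cap B_n(o),\\ (-1)^nn,&v\in S\setminus B_n(o),\\ n,&v\notin S.\end{cases}$$
Each coordinate of $\gamma_n$ converges in $[-\infty,\infty]$, and $|w_{n,v}|\le1+\mu\Delta$.

For large even $n$, let $A$ be the set of minimisers of $\hat\beta_n^*$ over $S\cap B_n(o)$. All outer neighbours of $A$ have larger fitted values, so (4) gives
$$\sum_A\hat\beta^*_{n,v}=\sum_A(z_{n,v}-\mu k_v)+\mu|\partial A|=\sum_Az_{n,v}+\mu|\partial_SA|\ge|A|.$$
For large odd $n$, take the set of maximisers. Its outer neighbours have smaller values if they lie in $S$, and larger values otherwise. The sum is now $\sum_Az_{n,v}-\mu|\partial_SA|\le-|A|$. Thus, at each $v\in S$, the estimator is eventually at least $1$ for even $n$ and at most $-1$ for odd $n$. $\square$

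For a fixed finite graph, a fixed signal and $r_n=n^q$, we have $\gamma_e\in\{0,\pm\infty\}$, and $\mathcal W(\xi)$ minimises
$$\tfrac12\|w-\psi\|_2^2+\nu\sum_e(Dw)_e+\mu\sum_{\gamma_e=0}|(Dw)_e|+\mu\sum_{\gamma_e\ne0}\operatorname{sign}(\gamma_e)(Dw)_e .$$
This is the limit in Theorem 3 of Pastukhov (2025), with a corrected normalisation. His assumption $\lambda_n/n^q\to\lambda_0$ belongs to the loss $n^{2q}\|\hat\beta_n-\beta\|_2^2$ used in his proof. For (1) it should read $2n^q\lambda_n\to\lambda_0$.

Theorem 2(a) also holds for the loss $p^{-1}\|y-\beta\|_p^p$ with $1<p<\infty$. Scale the penalties by $r_n^{p-1}$, and replace $w-z$ in (2) by $\phi(w-z)$, where $\phi(x)=|x|^{p-1}\operatorname{sign}x$. For two solutions with the same input, $w-z$ and $w'-z$ are bounded. Hence $\delta_v\ge t>0$ implies $\phi(w_v-z_v)-\phi(w'_v-z_v)\ge t'$ for some $t'>0$ independent of $v$. Then (5) becomes $t'|A|\le2\mu|\partial_SA|$, which gives uniqueness. The compactness arguments are unchanged.

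The obstruction in Theorem 2(b) disappears at a typical vertex. Starting from $f^{(0)}=0$, define on any graph
$$w^{(k)}=z-D^Tf^{(k)},\qquad f^{(k+1)}=\Pi\Big(f^{(k)}+\frac{\gamma+Dw^{(k)}}{2\Delta}\Big),$$
where $\Pi$ clips each coordinate to $[\nu-\mu,\nu+\mu]$.

**Theorem 3.** *Let $o_n$ be uniform on $V_n$ and independent of the data. Suppose that, for every $k$, the ball $B_k(o_n)$ with its input converges in distribution to the corresponding ball of a random rooted graph $(G,o)$ with input $\xi$. Then $w_o^{(k)}$, computed on $G$, has a limit in probability as $k\to\infty$, and $w_{n,o_n}$ converges in distribution to this limit.*

**Proof of Theorem 3.** On $G_n$, the recursion is projected gradient descent for
$$J(f)=\tfrac12\|z_n-D^Tf\|_2^2-\gamma_n^Tf,$$
whose gradient is $2\Delta$-Lipschitz. By (2)–(3), $f^*=\nu_n\mathbf 1+\mu_nu_n$ minimises $J$ over $[\nu_n-\mu_n,\nu_n+\mu_n]^{E_n}$. Optimality of $f^*$ and the standard rate for this algorithm (Beck, 2017, Theorem 10.21) give
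$$\tfrac12\|w_n^{(k)}-w_n\|_2^2\le J(f^{(k)})-J(f^*)\le\frac{\Delta\|f^*\|_2^2}{k}\le\frac{2\Delta^2\mu_n^2s}{k}.$$
Therefore
$$\mathbb E\big(|w^{(k)}_{n,o_n}-w_{n,o_n}|\wedge1\big)\le\varepsilon_k:=\sup_n\mathbb E\big(2\Delta\mu_nk^{-1/2}\wedge1\big),$$
and $\varepsilon_k\to0$ by tightness of $\mu_n$.

For fixed $k$, the value $w_o^{(k)}$ is a continuous function of the input on a ball of fixed radius. Hence $w^{(k)}_{n,o_n}\xrightarrow{d}w_o^{(k)}$, jointly for finitely many $k$, and $\mathbb E(|w_o^{(k)}-w_o^{(l)}|\wedge1)\le\varepsilon_k+\varepsilon_l$. Both claims follow. $\square$

## 4 Asymptotic distribution on a grid

From now on, $\psi$ is a field of i.i.d. standard normal variables on $\mathbb Z^d$, and $W=\mathcal W(\psi,0,\mu,\nu)$. This is the limit in Theorem 2 at an interior point of a grid where the signal is locally constant.

Since $D^T\mathbf 1=0$ on $\mathbb Z^d$, the field $W$ does not depend on $\nu$, and $|W_v-\psi_v|\le2d\mu$. By uniqueness, $W$ is an odd, translation-equivariant function of $\psi$. In particular, it is stationary and ergodic.

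A faster rate of convergence with positive probability requires an atom of $W_0$ at zero. We first record when there is none. For $d\le2$ this is the rounding effect of Aizenman and Wehr (1990), and we give a short version of their argument.

**Theorem 4.** *If $d\le2$ or $\mu\le1/(4d^2)$, then $W_0$ has no atoms.*

**Proof of Theorem 4.** Let $d\le2$ and suppose that $p=\mathbb P(W_0=x)>0$. Take a cube $Q$ of side $L\to\infty$ and put $t=aL^{-d/2}$ with $a>0$ fixed. Let $W'$ correspond to $\psi+t\mathbf 1_Q$, whose law is contiguous to that of $\psi$.

By the ergodic theorem and contiguity, the proportions of $v\in Q$ with $W_v\ge x$ and with $W'_v\le x$ converge in probability to limits with sum $1+p$. So $W'_v\le W_v$ on a proportion at least $p-o_P(1)$ of $Q$. Everywhere else, $W'_v-W_v\le t$ by Theorem 1(c). Using (4),
$$tL^d-4d\mu L^{d-1}\le\sum_Q(W'_v-W_v)\le(1-p+o_P(1))\,tL^d.$$
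As $d-1\le d/2$, this is impossible for $a>4d\mu/p$.

If $\mu\le1/(4d^2)$, the i.i.d. set $\{v:|\psi_v-x|\le2d\mu\}$ has density below $1/(2d)$, so its components are finite. On $\{W_0=x\}$, the component $A$ of $\{v:W_v=x\}$ containing $0$ is therefore finite. Then (4) gives $\sum_A(\psi_v-x)\in\mu\mathbb Z$. This has probability zero for each of the countably many possible $A$. $\square$

Now let $d\ge3$. The graph $G_n$ is either the grid or the torus on $\Lambda=\{1,\dots,N\}^d$, with edges $(v,v+e_j)$, $N=N_n\to\infty$ and $s=N^d$. Positive constants $c,C$ depend only on $d$ and may change between occurrences. The penalties are deterministic, and $\kappa_n=\mu_n-2(d+1)\nu_n$. We assume the following.

- **(A1)** The signal equals a constant $b_n$ outside a set $S_n$ with $|S_n|=o(s)$ and $\mu_n|\partial S_n|=o(\sqrt s)$. It is arbitrary on $S_n$.
- **(A2)** The errors can be coupled with $\psi$ so that $\sum_{v\in\Lambda\setminus S_n}|z_{n,v}-\psi_v|=o_P(\sqrt s)$.

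Condition (A2) holds for i.i.d. Gaussian errors, even with one observation per vertex.

Let $\psi'$ be an independent copy of $\psi$, and put $\psi^\rho=\rho\psi+\sqrt{1-\rho^2}\,\psi'$. A superscript $\rho$ marks quantities computed from $\psi^\rho$. Define
$$\alpha=\mathbb P(W_0=0),\qquad \tau^2=\frac1{\alpha^2}\int_0^1\mathbb P(W_0=0,\ W_0^\rho=0)\,d\rho .$$

**Theorem 5.** *For each $d\ge3$ there is a constant $K_d$ with the following property. Assume (A1), (A2) and $(\mu_n,\nu_n)\to(\mu,\nu)$ with $\mu-2(d+1)\nu\ge K_d$. Then*
$$0<1-Ce^{-c\mu^2}\le\alpha<1,\qquad 1<\tau^2\le1+\frac{1-\alpha}{3\alpha}.$$
*The median of the coordinates of $\hat\beta_n^*$ satisfies*
$$r_n\sqrt s\,\big(\operatorname{med}\hat\beta_n^*-b_n\big)\xrightarrow{d}\mathcal N(0,\tau^2).\tag{6}$$
*For an independent uniform vertex $o_n$ and every $x\in\mathbb R$,*
$$\mathbb P\Big(r_n\sqrt s\,\big(\hat\beta^*_{n,o_n}-\mathring\beta_{n,o_n}\big)\le x\Big)\to\frac{1-\alpha}2+\alpha\,\Phi(x/\tau),\tag{7}$$
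*where $\Phi$ is the standard normal distribution function. If instead $\kappa_n\to\infty$, however slowly, then under (A1) and (A2) both (6) and (7) hold with $\alpha=\tau=1$.*

The proof needs two geometric facts and two lemmas. Let $A\subset\Lambda$ with $|A|\le s/2$. The edge-isoperimetric inequality of Bollobás and Leader (1991) implies
$$|\partial A|\ge|A|^{1-1/d}\ge|A|/N.\tag{8}$$
An axis-parallel line of $\Lambda$ that meets $A$ either contains an edge of $\partial A$ or lies in $A$. At most $d|A|/N$ lines lie in $A$. Consequently,
$$\#\{\text{edges of }\mathbb Z^d\text{ between }A\text{ and }\mathbb Z^d\setminus\Lambda\}\le2(d+1)|\partial A|.\tag{9}$$

Call $A$ a *droplet* if $0<|A|\le s/2$ and both $A$ and $\Lambda\setminus A$ are connected. The first lemma adapts the coarse-graining of Fisher et al. (1984) to our graphs, using a parity argument of Timár (2013).

**Lemma 1.** *Let $(X_A)_{A\subset\Lambda}$ satisfy $X_\emptyset=0$ and $\mathbb P(X_A-X_B\ge x)\le e^{-x^2/(2|A\triangle B|)}$ for $x>0$ and $A\ne B$. For $K\ge C$, $v\in\Lambda$ and integers $L\ge0$,*
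$$\mathbb P\big(X_A\ge K|\partial A|\text{ for some droplet }A\ni v\text{ with }|A|>L\big)\le Ce^{-cK^2(L+1)^{1/6}}.$$

**Proof of Lemma 1.** Consider droplets $A\ni v$ with $|\partial A|=\ell$. By (9), the edge boundary $\bar\partial A$ in $\mathbb Z^d$ has at most $C\ell$ edges. Let $\Gamma$ be the set of their endpoints in $A$.

First, we show that some walk in $G_n$ from $v$ of length at most $C\ell$ visits all of $\Gamma$. Link two edges of $\partial A$ if they lie on a common unit square, and consider the connected classes of this relation. Each class meets every unit square in an even number of edges. The squares, together with $d$ axis cycles in the case of the torus, generate all cycles modulo two.

If there were more than $d+1$ classes, some nonempty proper union of them would meet every cycle evenly, and would therefore be the boundary of a vertex set. This is impossible because $A$ and $\Lambda\setminus A$ are connected. So there are at most $d+1$ classes.

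Let $\Sigma$ be the surface of the cube $\Lambda$. Each vertex of $\Gamma$ lies in $\Sigma$ or on an edge of $\partial A$. Each component of $A\cap\Sigma$ either equals $\Sigma$ or touches $\partial A$. Thus $\Gamma\cup\{v\}$ is covered by at most $d+3$ connected sets, of total size at most $C\ell$, each meeting $A$.

These sets can be joined by paths of length at most $d\ell$. Indeed, in each coordinate direction $A$ meets consecutive hyperplane slices of $\Lambda$, and it meets at most $\ell$ of them: either each contains an edge of $\partial A$, or one lies in $A$ and (8) gives $\ell\ge N^{d-2}\ge N$. Traversing a spanning tree gives the walk.

Second, partition $\mathbb Z^d$ into cubes of side $2^k$. Let $A_k$ be the union of the cubes that are at least half filled by $A$, so $A_0=A$. Applying (8) in each cube gives $|A\triangle A_k|\le C2^k\ell$.

Mark a pair of adjacent cubes if exactly one of them lies in $A_k$. A marked pair contains at least $2^{k(d-1)}/4$ edges of $\bar\partial A$. This is clear for $k=0$. For $k\ge1$, slide one cube towards the other until the density of $A$ in it lies in $[1/4,3/4]$, and apply (8). Hence there are at most $j_k=\lfloor C\ell2^{-k(d-1)}\rfloor$ marked pairs. They determine $A_k$, and $A_k=\emptyset$ if $j_k=0$.

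Choose a vertex of $\Gamma$ in each marked pair and order these vertices along the walk. Their successive displacements, starting from $v$, have total length at most $C\ell$. Each vertex lies in $2d$ pairs of cubes. The number of possible sets $A_k$ is therefore at most
$$C^{j_k}\binom{\lceil C\ell\rceil+dj_k}{dj_k}\le\exp\big(C(k+1)\ell4^{-k}\big).$$

Finally, write $X_A=\sum_{k:j_k\ge1}(X_{A_k\cap\Lambda}-X_{A_{k+1}\cap\Lambda})$. If $X_A\ge K\ell$, then for some $k$ the $k$th term is at least $(1-2^{-1/4})K\ell2^{-k/4}$. The probability that this happens for some $A$ is at most
$$\sum_{k:j_k\ge1}\exp\big(C(k+1)\ell4^{-k}-cK^2\ell2^{-3k/2}\big)\le Ce^{-cK^2\ell^{1/4}},$$
because $K$ is large and $2^k\le C\sqrt\ell$. By (8), it remains to sum over $\ell\ge(L+1)^{2/3}$. $\square$

Let $w$ now be the solution on $G_n$ with input $(\psi,0,\mu_n,\nu_n)$. Put $m=\operatorname{med}w$ and $F=\{v:w_v=m\}$. Call an event *negligible* if its probability is $O(N^{-k})$ for every $k$.

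**Lemma 2.** *Suppose that $\liminf\kappa_n\ge\kappa\ge K_d$, where $\kappa<\infty$ and $K_d$ is large enough.*

*(a) Outside a negligible event, $|m|<1/N$ and $|F|\ge(1-Ce^{-c\kappa^2})s\ge3s/4$.*

*(b) If $\mu_n\to\mu<\infty$, then $\mathbb E\,|F\triangle\{v\in\Lambda:W_v=0\}|=o(s)$.*

On the torus, a version of (a) with probability $1-o(1)$ is due to Ding et al. (2024). Like them, we use the sign-flipping argument of Ding and Zhuang (2024) and treat large and small sets separately. Part (b) and the stronger probability bound are what the limit law requires.

**Proof of Lemma 2.** Throughout, $n$ is large.

*Step 1: level sets.* Put $g=-\nu_nD^T\mathbf 1$, $y=\psi+g$, $U_t=\{v:w_v>t\}$, and
$$H_t(U)=\sum_{v\in U}(y_v-t)-\mu_n|\partial U|.$$
By (4), $H_t(U)\le\sum_U(w_v-t)$, with equality for $U=U_t$. So $U_t$ maximises $H_t$ and is contained in every maximiser.

Reflection in the centre of $\Lambda$ changes the sign of $g$. Hence $-w$ has the law of the reflection of $w$, a fact we call *symmetry*. Being a proximal map, $\psi\mapsto w$ is $1$-Lipschitz in the Euclidean norm.

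*Step 2: contours.* Define
$$M_t(\psi)=\max_U\Big\{\tfrac12\sum_U(y_v-t)-\tfrac12\sum_{\Lambda\setminus U}(y_v-t)-\mu_n|\partial U|\Big\}.$$
The maximum is attained at $U_t$. Let $\psi^{(A)}$ be $\psi$ with its signs reversed on $A$, and put $X^t_A=M_t(\psi^{(A)})-M_t(\psi)$. Given the coordinates outside $A\triangle B$, the difference $X_A^t-X_B^t$ is an odd, $|A\triangle B|^{1/2}$-Lipschitz function of the remaining coordinates. By Gaussian concentration, Lemma 1 applies. Let $\eta_L$ be its bound for $K=\kappa/2$, and choose $K_d\ge5$ so large that $\eta_0\le1/40$.

Call a droplet $A$ a *contour at level $t$* if $\partial A\subset\partial U_t$. Then $\partial(U_t\triangle A)=\partial U_t\setminus\partial A$. Use $U_t\triangle A$ as a candidate in $M_t(\psi^{(A)})$. For $|t|\le1/N$, (8) and (9) give
$$X_A^t\ge\mu_n|\partial A|-\sum_A|g_v|-|t||A|\ge(\kappa_n-1)|\partial A|.$$
Changing $t$ by at most $1/s$ changes $X^t_A$ by at most $1$, so it remains at least $\kappa|\partial A|/2$. Put $R=\lceil(\log N)^8\rceil$, and take a union bound over $v$ and over a net of at most $3s$ levels. Outside a negligible event, no contour at any level $|t|\le1/N$ has more than $R$ vertices.

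Let $Y$ be a component of $U_t$ or of $\Lambda\setminus U_t$, and let $Z$ be a component of $\Lambda\setminus Y$. Both $Z$ and $\Lambda\setminus Z$ are connected, and $\partial Z\subset\partial U_t$. So the smaller of these two sets is a contour. This has two consequences.

(i) Outside a negligible event, for every $|t|\le1/N$, either all components of $\{w>t\}$ or all components of $\{w<t\}$ have at most $R$ vertices. Otherwise, take $Y$ to be a large component of $U_t$, and $Z$ to contain a large component of $\{w<t\}$.

(ii) A given vertex lies in a component $Y$ of $U_0$ with $L<|Y|\le R$ with probability at most $\eta_L$. Indeed, $Y$ lies in a cube of side $R$, whose complement is connected. Taking $Z$ to contain that complement gives a contour $\Lambda\setminus Z\supset Y$.

*Step 3: a local description.* Call a nonempty connected set $Y$ *stable at $t$* if $H_t(Y)>H_t(Y')$ for all $Y'\subsetneq Y$. Every component of $U_t$ is stable, by Step 1 and additivity of $H_t$ over components. Every stable set lies in $U_t$, since otherwise supermodularity would give
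$$H_t(U_t\cup Y)-H_t(U_t)\ge H_t(Y)-H_t(Y\cap U_t)>0.$$

Let $T_L^+(t)$ be the union of the stable sets with at most $L$ vertices. It decreases in $t$. Whether it contains $v$ is a function of $(\psi_j-t)_{j\in B_L(v)}$, and this function does not depend on $t$. The total variation bound for a Gaussian shift gives
$$\mathbb E|T_L^+(t)\triangle T_L^+(0)|\le s|t|(2L+1)^{d/2}.\tag{10}$$

Fix $L$. Each of $|T_R^+(t)|$ and $|T_R^+(0)\setminus T_L^+(0)|$ is a sum of $s$ indicators, which can be split into $(4R+1)^d$ families of independent variables. Such a sum deviates from its mean by $\varepsilon s$ or more with probability at most $2\exp(-2\varepsilon^2s/(4R+1)^d)$ (Janson, 2004). For fixed $\varepsilon>0$ this is negligible.

By (i) and symmetry, all components of $U_0$ have at most $R$ vertices with probability at least $1/2-o(1)$. By (ii) and Markov's inequality, we therefore have $|T_R^+(0)\setminus T_L^+(0)|\le4\eta_Ls$ with probability at least $1/4-o(1)$. Concentration transfers this bound to the mean, up to $o(s)$. With $T^+=T_R^+(-1/N)$, (10) yields
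$$\mathbb E|T^+\setminus T_L^+(0)|\le(4\eta_L+o(1))s.\tag{11}$$
Taking $L=0$, we obtain $|T^+|\le5\eta_0s\le s/8$ outside a negligible event.

Define $T_L^-(t)\subset\{w<t\}$ in the same way from $-y$ and $-t$, and put $T^-=T_R^-(1/N)$. By symmetry, the same bounds hold for these sets.

*Step 4: proof of (a).* Work outside the negligible events found so far. By (i), for every $|t|\le1/N$,
$$\{w>t\}\subset T^+\quad\text{or}\quad\{w<t\}\subset T^-.\tag{12}$$
If $m\ge1/N$, then letting $t\uparrow1/N$ gives $\{w<1/N\}\subset T^-$. The sum of the coordinates of $w$, each clipped to $[-1/N,1/N]$, is then at least $3s/(4N)$. This sum has mean zero by symmetry and is $\sqrt s$-Lipschitz in $\psi$. So the last event has probability at most $\exp(-9N^{d-2}/32)$, which is negligible. The case $m\le-1/N$ is symmetric.

When $|m|<1/N$, let $t\downarrow m$ and $t\uparrow m$ in (12). This gives $\{w>m\}\subset T^+$ and $\{w<m\}\subset T^-$. Thus
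$$\Lambda\setminus F\subset T^+\cup T^-,\tag{13}$$
and $|F|\ge(1-10\eta_0)s$.

*Step 5: proof of (b).* Replacing $\mu$ by $\mu_n$ in the equation for $W$ amounts to changing each $\psi_v$ by at most $2d|\mu_n-\mu|$. Apply Theorem 1(b) with $k=\lfloor\sqrt N\rfloor$ at the vertices farther than $k+1$ from the surface of $\Lambda$. This gives deterministic numbers $\varepsilon_n\to0$ such that
$$|w_v-W_v|\le\varepsilon_n\quad\text{outside a deterministic set of }o(s)\text{ vertices}.\tag{14}$$
Together with (a), this yields
$$\mathbb E|\{v\in F:W_v\ne0\}|\le s\,\mathbb P(0<|W_0|\le\varepsilon_n+1/N)+o(s)=o(s).$$

Conversely, a vertex where (14) holds and $W_v=0$ belongs to neither $T_L^+(\varepsilon_n)$ nor $T_L^-(-\varepsilon_n)$. By (13), (10) and (11), for each fixed $L$,
$$\mathbb E|\{v\in\Lambda\setminus F:W_v=0\}|\le(8\eta_L+o(1))s.$$
Letting $L\to\infty$ completes the proof. $\square$

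**Proof of Theorem 5.** First, Lemma 2 with $\nu_n=0$ and $\kappa=\mu$ gives the lower bound on $\alpha$. Also $\alpha<1$, since $|W_0-\psi_0|\le2d\mu$.

The indicator of $\{W_0=0\}$ is an even function of $\psi$. Its Hermite expansion gives
$$\mathbb P(W_0=0,\ W_0^\rho=0)=\alpha^2+\sum_{k\ge1}a_k\rho^{2k},\qquad a_k\ge0,\quad\sum_{k\ge1}a_k=\alpha-\alpha^2 .$$
Integrating over $\rho$ proves the bounds on $\tau^2$.

Second, consider $Z_n=\sqrt s\,m$. It is $\sqrt s$-Lipschitz in $\psi$ and has mean zero by symmetry. When $F\ne\emptyset$, we have $u_e=\pm1$ on $\partial F$, so (4) gives
$$m=\frac1{|F|}\Big(\sum_{v\in F}(\psi_v+g_v)-\mu_nj\Big)$$
for an integer $j$ with $|j|\le|E_n|$. There are finitely many pairs $(F,j)$. Two Lipschitz functions have the same gradient almost everywhere on the set where they agree. Hence $\nabla m=\mathbf 1_F/|F|$ almost everywhere on $\{F\ne\emptyset\}$.

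By Lemma 2(a), outside an event that is negligible uniformly in $\rho$,
$$\big\langle\nabla Z_n(\psi),\nabla Z_n(\psi^\rho)\big\rangle=\frac{s\,|F\cap F^\rho|}{|F|\,|F^\rho|}\le\frac43 .$$
On the exceptional event, the inner product is at most $s$ in absolute value. By Lemma 2(b) and the ergodic theorem, in probability,
$$\frac{|F|}s\to\alpha,\qquad\frac{|F^\rho|}s\to\alpha,\qquad\frac{|F\cap F^\rho|}s\to\mathbb P(W_0=0,\ W^\rho_0=0).$$
Consequently,
$$\Theta_n:=\int_0^1\big\langle\nabla Z_n(\psi),\nabla Z_n(\psi^\rho)\big\rangle\,d\rho\to\tau^2\quad\text{in }L^1 .$$

Third, we follow the method of Chatterjee (2009). For Lipschitz functions $f_1,f_2$, the Gaussian covariance identity states that
$$\operatorname{Cov}(f_1(\psi),f_2(\psi))=\int_0^1\mathbb E\big\langle\nabla f_1(\psi),\nabla f_2(\psi^\rho)\big\rangle\,d\rho .$$
Applied to $e^{i\theta Z_n}$ and $Z_n$, it shows that the characteristic function $\varphi_n$ of $Z_n$ satisfies $\varphi_n'(\theta)=-\theta\,\mathbb E(\Theta_ne^{i\theta Z_n})$. So the derivative of $e^{\tau^2\theta^2/2}\varphi_n(\theta)$ tends to zero locally uniformly, and $Z_n\xrightarrow{d}\mathcal N(0,\tau^2)$.

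It follows that
$$\mathbb P(o_n\in F,\ \sqrt s\,w_{o_n}\le x)=\mathbb E\Big(\frac{|F|}s\mathbf 1\{Z_n\le x\}\Big)\to\alpha\,\Phi(x/\tau).$$
By Lemma 2(b) and (14),
$$\mathbb P(o_n\notin F,\ \sqrt s\,w_{o_n}\le x)\to\mathbb P(W_0<0)=\frac{1-\alpha}2 .$$
This proves (6) and (7) for a constant signal and $z_n=\psi$.

If $\kappa_n\to\infty$, then Lemma 2(a) applies with every large $\kappa$, so $|F|/s\to1$ in probability. Thus $\Theta_n\to1$ in $L^1$ and $\mathbb P(o_n\notin F)\to0$, and the same argument applies with $\alpha=\tau=1$.

Finally, assume only (A1) and (A2). The vector $\tilde w=r_n(\hat\beta_n^*-b_n\mathbf 1)$ solves (2)–(3) with $\gamma=0$ and with data equal to $z_n$ outside $S_n$. Theorem 1(a) with $B=\Lambda\setminus S_n$ gives
$$\sum_{v\notin S_n}|\tilde w_v-w_v|=o_P(\sqrt s).$$
For each $\varepsilon>0$, all but $o_P(s)$ vertices therefore satisfy $\sqrt s\,|\tilde w_v-w_v|\le\varepsilon$. Since $|F|\ge3s/4$ outside a negligible event, this proves (6). Since $\mathbb P(o_n\in S_n)\to0$, it also proves (7). $\square$

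In words, a proportion $\alpha$ of the vertices is estimated at the rate of the average of $s$ base estimates, although the penalty is only of the order of the noise at one vertex. The remaining vertices keep the rate $r_n$. By comparison, on the chain Ghoshal et al. (2026) obtain the faster rate with $\mu_n$ of order $\sqrt s$, and their limit is not Gaussian.

The proof also settles the question of Ding et al. (2024). On the torus, take $\nu_n=0$ and $\mu_n=1/\epsilon$. The ground states of the Ising model with external field $M+\epsilon\psi$ correspond to the maximisers of $H_{-M/\epsilon}$. As $M$ increases, the largest set of spins that flip simultaneously is thus $F$, and it flips at $M_\star=-\epsilon m$, outside a negligible event. For $0<\epsilon\le1/K_d$ we obtain
$$N^{-d}|F|\xrightarrow{P}\alpha,\qquad N^{d/2}M_\star\xrightarrow{d}\mathcal N(0,\epsilon^2\tau^2).$$

## 5 Conclusions

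We obtained the limit law of the nearly-isotonic fused lasso on growing graphs of bounded degree. The condition $h(G)=0$ is necessary and sufficient for the general result at a prescribed vertex, and it is not needed at a typical vertex. On grids of dimension at least three, a large fusion penalty gives most vertices of a constant background a faster rate and a Gaussian limit.

Several questions remain. For data-driven penalties, Theorems 2 and 3 assume joint convergence with the base estimator, which must be checked for each selection rule. Theorem 5 assumes deterministic penalties and does not cover signals with several macroscopic constant pieces. We also do not know whether a single critical value of $\mu$ separates the regimes of Theorems 4 and 5.
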